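# Which Loss Functions Make Empirical Risk Minimizers Generalize? An Exact Threshold at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2025) proved that all minimizers of the empirical cross-entropy over two-layer networks with parameters in $[-1,1]$ generalize once the width and the sample size are independently large. They also identified two families of losses for which this fails. We determine all convex losses for which it holds, and find that the answer depends on depth. For ReLU networks with $L$ hidden layers, it holds if and only if the decay index of the loss derivative exceeds $1-1/L$. Each additional layer therefore strictly reduces the set of usable losses. For example, a loss with tail $-\sqrt t$ works with one hidden layer and fails with two. Above the threshold, we give polynomial bounds on the required width and sample size, and the exact worst-case margin exponent for power tails. At and below it, generalization fails on a fixed distribution that a single neuron can express.

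## 1 Introduction

A network can generalize even when it has far more parameters than training samples. Yu et al. (2025) express this without reference to a training algorithm. For every distribution with separated classes, they give a width threshold and a sample threshold beyond which *every* empirical risk minimizer is accurate. Their theorem concerns two-layer networks and cross-entropy. Their Theorem 6.8 gives negative results for losses that attain their minimum and for decreasing concave losses.

Most losses are covered by neither result. Call a loss *good at depth $L$* if the positive statement holds for networks with $L$ hidden layers. We ask: **which losses are good, and can adding a layer turn a good loss into a bad one?**

For a convex loss $\phi(yF(x))$, the answer is determined by one number $\alpha(\phi)$. It is the polynomial rate at which $|\phi'|$ decays uniformly over all scales. If $|\phi'(t)|=\Theta(t^{-a})$, then $\alpha(\phi)=a$.

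**Theorem 1.1 (Informal, Corollary 5.3).** *A convex loss is good at depth $L$ if and only if $\alpha(\phi)>1-1/L$.*

The threshold comes from the cost of sharing neurons. Reassigning a fraction $s$ of every layer to poorly classified samples reduces the other normalized margins by order $s$, but gives those samples a margin of only order $s^L$. We prove that for some distributions no network can make a better exchange. The same mechanism determines the margins above the threshold.

**Theorem 1.2 (Informal, Theorem 4.1 and Proposition 5.4).** *Suppose $|\phi'(t)|=\Theta(t^{-a})$ and $\kappa=a-1+1/L>0$. For wide minimizers, the worst-case fraction of samples with normalized margin at most $\theta$ has order $\theta^\kappa$.*

Two consequences are discussed.

**Depth restricts the loss.** (Section 6.1) A loss with tail $-t^\beta$ is good exactly when $\beta<1/L$.

**A small tail is not enough.** (Section 6.2) Smooth convex losses that are arbitrarily close to cross-entropy, and lie below it, can first become bad at any prescribed depth.

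## 2 Related Work

**Loss tails and margins.** Rosset et al. (2003) gave a sufficient condition for regularized linear classifiers to maximize the margin. Nacson et al. (2019) and Buet-Golfouse (2021) showed that heavy tails can prevent this. For linear predictors and the tail $t^{-\nu}$, Ji et al. (2020) obtained the worst-case margin $\Theta(N^{-1/(\nu+1)})$. They also constructed a loss that alternates between two tails. Our use of first-order optimality and our example in Section 6.2 build on their ideas. Shamir (2021) bounded margin quantiles, and Schliserman and Koren (2023) gave tight surrogate risk bounds, both for linear predictors.

**Generalization and consistency.** A convex loss is classification-calibrated exactly when it has a negative derivative at zero (Bartlett et al., 2006). This condition involves neither the tail nor the architecture. For losses with exponential tails, Wei et al. (2019) and Chizat and Bach (2020) obtained width-independent guarantees through margin maximization. We know of no earlier necessary and sufficient condition for the property studied here, even at $L=1$.

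**Network compression.** Lemma A.1 is a version of Maurey's sampling argument. Related approximations of deep networks appear in Barron and Klusowski (2018) and Rauchwerger et al. (2026). Lemma B.4 averages neurons with equal activation patterns, an idea used in Appendix E of Yu et al. (2025).

## 3 Notation

### 3.1 Neural network

Let $\sigma$ be the ReLU. The class $\mathbf H_{W,L}(n)$ consists of the networks
$$X^1=\sigma(A^0x+b^0),\qquad X^{l+1}=\sigma(A^lX^l+b^l)\quad(1\le l<L),\qquad F=A^LX^L+b^L$$
on $[0,1]^n$, with hidden width $W$ and all parameters in $[-1,1]$. Two-layer networks have $L=1$. For $W\ge2$, the identity $F=\sigma(F)-\sigma(-F)$ gives $\mathbf H_{W,1}(n)\subset\mathbf H_{W,L}(n)$.

The trained width is always at least $2$. Put $h^l=X^l/W^{l-1}$ and $\mu_l=\frac1W\sum_vh^l_v$. Then
$$h^{l+1}_u=\sigma\Big(\frac1W\sum_vA^l_{uv}h^l_v+W^{-l}b^l_u\Big).\tag{1}$$
The output $F/W^L$ is given by the same formula with $l=L$ and without $\sigma$. Since $\sum_{l\ge1}W^{-l}\le2/W$,
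$$h^{l+1}_u\le\mu_l+W^{-l},\qquad h^l_u(x)\le\|x\|_1+1+2/W.\tag{2}$$
These bounds also hold for $|F|/W^L$, regarded as layer $L+1$. Thus
$$|F|\le T:=(n+2)W^L.$$
We call $yF(x)/T$ the *normalized margin*. Each $h^l_v$ is $n$-Lipschitz in $\ell_\infty$.

### 3.2 Data distribution

Let $\mathcal D(n)$ be the set of distributions on $[0,1]^n\times\{-1,1\}$ whose two classes are at positive distance. The accuracy of $F$ is $A_{\mathcal D}(F)=\mathbb P(\operatorname{sgn}F(x)=y)$.

A distribution or dataset is *expressed by $\mathbf H_{W_0,L}(n)$ with confidence $c>0$* if some $F_0$ in this class satisfies $yF_0(x)\ge c$ almost surely. Every $\mathcal D\in\mathcal D(n)$ has this property for $L=1$ and some $W_0,c$ (Yu et al., 2025, Proposition 4.3), and hence for every $L$.

### 3.3 Loss function and minimum empirical risk

A *loss* is a convex function $\phi:\mathbb R\to\mathbb R$ whose right derivative is negative at zero. It need not be bounded below. Write $g=-\phi'_+$, which is nonincreasing. Either $g>0$ everywhere, or $\phi$ attains its minimum at some $t_*>0$. Set
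$$\mathbf M_{W,L}(\mathcal D_{tr})=\operatorname*{arg\,min}_{F\in\mathbf H_{W,L}(n)}\sum_{(x,y)\in\mathcal D_{tr}}\phi(yF(x)).$$
This set is nonempty by compactness.

**Definition 3.1.** A loss is *good at depth $L$* if, for all $n$, $\mathcal D\in\mathcal D(n)$ and $\epsilon,\delta\in(0,1)$, there are $W_1,N_1$ with the following property. For all $W\ge W_1$ and $N\ge N_1$, with probability at least $1-\delta$ over $\mathcal D_{tr}\sim\mathcal D^N$, every $F\in\mathbf M_{W,L}(\mathcal D_{tr})$ has $A_{\mathcal D}(F)\ge1-\epsilon$.

**Definition 3.2.** If $\phi$ attains its minimum, set $\alpha(\phi)=0$. Otherwise, $\alpha(\phi)$ is the supremum of the $a\ge0$ for which some $K\ge1$ satisfies
$$g(t)\le K(u/t)^ag(u)\qquad\text{for all }1\le u\le t.\tag{3}$$

In the second case, $-\alpha(\phi)$ is the upper Matuszewska index of $g$ (Bingham et al., 1987).

## 4 Generalization above the threshold

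### 4.1 A lower bound for accuracy based on the decay index

We first control the margins of every minimizer. The proofs are in Appendix A.

**Theorem 4.1.** *Suppose $g>0$ and (3) holds with $\kappa:=a-1+1/L>0$. Let $\mathcal D_{tr}$ be expressed by $\mathbf H_{W_0,L}(n)$ with confidence $c$, and put*
$$\gamma=\frac{c}{(n+2)(W_0+1)^L},\qquad\theta_W=4L\sqrt{\frac{\ln(3LW^{n+1})}{W}}+\frac cT.$$
*For every $F\in\mathbf M_{W,L}(\mathcal D_{tr})$ and $\theta\ge\theta_W$, the fraction of samples with $yF(x)\le\theta T$ is at most*
$$C\gamma^{-\max\{\kappa,1/L\}}\theta^\kappa,$$
*where $C$ depends only on $a,K,L$.*

**Proof Idea.** We remove a small random fraction of each layer and fill the space with copies of a network expressing the data. If many margins were small, (3) would make this replacement reduce the risk.

**Corollary 4.2.** *Let the loss be as in Theorem 4.1, and let $\mathcal D$ be expressed by $\mathbf H_{W_0,L}(n)$ with confidence $c$. Fix $\theta\ge\theta_W$. With probability at least $1-\delta$, every $F\in\mathbf M_{W,L}(\mathcal D_{tr})$ satisfies*
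$$A_{\mathcal D}(F)\ge1-C\gamma^{-\max\{\kappa,1/L\}}\theta^\kappa-\frac{2^{L+1}}{\theta\sqrt N}-\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

To obtain error $\epsilon$, first choose $\theta$ to make the first error term $\epsilon/2$. The remaining requirements on $W$ and $N$ are then separate. For a fixed loss and depth, both are polynomial in $n,W_0,1/c,1/\epsilon$ and $\ln(1/\delta)$.

### 4.2 Comparison with earlier bounds

Yu et al. (2025) compare the minimizer with a rescaled network expressing the distribution, and then apply Markov's inequality. For two-layer cross-entropy this gives a better rate than Corollary 4.2. It cannot locate the threshold, however. With tail $-t^\beta$, a margin distribution can pass that comparison while placing constant mass at zero. Replacing only a small part of the minimizer rules this out when $\beta<1/L$.

## 5 Failure at and below the threshold

### 5.1 An upper bound for accuracy

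**Definition 5.1.** For $n\ge2$, let
$$x^-=(0,0,1,\dots,1),\qquad x(t)=\big(t,\tfrac1{2t},0,\dots,0\big),\quad t\in[\tfrac12,1].$$
We call the points $x(t)$ the *arc*. Define $p$ by $p/(1-p)=n^{1/L}/(10^4L)$. The distribution $\mathcal D_{n,L}$ gives mass $1-p$ to $(x^-,-1)$ and mass $p$ to $(x(t),1)$ with $t$ uniform.

The one-neuron network $z\mapsto\sigma(z_1+z_2)-1/2$ expresses this distribution with confidence $1/2$. The distribution does not depend on the loss or the sample size.

**Theorem 5.2.** *Let $n\ge2$ and $\alpha(\phi)\le1-1/L$. For every $\epsilon>0$ and $N\ge N_0(n,L)$, there are infinitely many $W$ such that, with probability at least $0.99$ over $\mathcal D_{tr}\sim\mathcal D_{n,L}^N$, some $F\in\mathbf M_{W,L}(\mathcal D_{tr})$ satisfies*
$$A_{\mathcal D_{n,L}}(F)\le1-p+\epsilon.$$
*The conclusion holds for all sufficiently large $W$ if $\phi$ attains its minimum, or if $\phi(t)=-t^\beta$ for large $t$ with $1/L\le\beta\le1$.*

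Failure therefore occurs already in the plane. Since $p\to1$ as $n\to\infty$, the accuracy can be below $0.01$ in a sufficiently large fixed dimension.

**Proof Idea.** A nearly maximal margin at $x^-$ forces almost all connections to serve the negative class. We show that losing a fraction $s$ of this margin permits a positive output of only $O(s^LT)$. At or below the threshold, the loss gains too little from this exchange, so every minimizer has tiny normalized margins on the arc. We then change first-layer weights to make the output negative between training points, preserving all training outputs exactly. Appendix B contains the proof.

Corollary 4.2 and Theorem 5.2 give the classification.

**Corollary 5.3.** *A loss is good at depth $L$ if and only if $\alpha(\phi)>1-1/L$.*

### 5.2 The margin exponent is optimal

**Proposition 5.4.** *Suppose $g(t)=\Theta(t^{-a})$ on $[1,\infty)$ and $\kappa=a-1+1/L>0$. Let $n=2$. Consider a dataset with a fraction $\pi>0$ of positive samples on the arc, all other samples being $(x^-,-1)$. For all sufficiently large $W$, every minimizer satisfies $F\le C'\pi^{1/\kappa}T$ on the arc, where $C'$ depends only on $\phi,L$.*

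The proof is in Appendix C. Take $\pi=1/N$ and combine this with Theorem 4.1. Among planar datasets expressed by one neuron with confidence $1/2$, the worst-case minimum normalized margin of wide minimizers is $\Theta(N^{-1/\kappa})$. For the tail $t^{-\nu}$, this is
$$\Theta\big(N^{-1/(\nu+1/L)}\big).$$
At $L=1$, the exponent agrees with the linear result of Ji et al. (2020). Every further layer makes it worse.

## 6 Consequences for the choice of loss function

### 6.1 Depth restricts the loss

Corollary 5.3 gives the following table.

| $\phi(t)$ for large $t$ | $\alpha(\phi)$ | Depths at which it is good |
|---|---|---|
| $\ln(1+e^{-t})$ or $e^{-t}$ | $\infty$ | all |
| $t^{-\nu}$, $\nu>0$ | $1+\nu$ | all |
| $1/\ln t$ or $-\ln t$ | $1$ | all |
| $-t^\beta$, $0<\beta\le1$ | $1-\beta$ | exactly $L<1/\beta$ |
| hinge or square loss | $0$ | none |

A loss is good at every depth exactly when $\alpha(\phi)\ge1$.

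### 6.2 A small tail is not enough

Dependence on depth also occurs for losses that decrease to zero exponentially fast.

**Proposition 6.1.** *Let $\phi_0(t)=\ln(1+e^{-t})$. For all $L\ge1$ and $\epsilon>0$, there is a smooth, strictly decreasing loss $\phi$ with $0<\phi\le\phi_0\le\phi+\epsilon$ that is good exactly at the depths smaller than $L$.*

*Proof.* Put $a=1-1/L$ and $\Psi(t)=t^a/(1+e^t)$, which decreases on $[2,\infty)$. Take $R\ge2$ with $\phi_0(R)\le\epsilon$. Choose a smooth nondecreasing function $\omega(t)\ge t$ on $[R,\infty)$ that equals $t$ near $R$ and is constant on intervals $[\tau_j,j\tau_j]$, where $\tau_j\to\infty$.

Let $g=-\phi_0'$ up to $R$, and let $g(t)=t^{-a}\Psi(\omega(t))$ afterwards. Then $g$ is smooth and nonincreasing, and $0<g\le-\phi_0'$. Hence $\phi(t)=\int_t^\infty g$ satisfies the stated bounds. The function $t^ag(t)$ is eventually nonincreasing, and is constant on intervals with unbounded endpoint ratios. Thus $\alpha(\phi)=a$, and Corollary 5.3 applies. ∎

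## 7 Conclusion

The convex losses for which all wide empirical risk minimizers generalize are exactly those with $\alpha(\phi)>1-1/L$. For power tails, the distance from this threshold is the worst-case exponent of the margin distribution.

**Limitation and future work.** Like Theorem 6.8 of Yu et al. (2025), our negative result produces *some* inaccurate minimizer. It does not show that all minimizers are inaccurate or that gradient descent finds one. The margin exponent is sharp, but we do not claim that the sample bound is. Nonconvex losses are not classified.

## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

### A.1 Preparatory results

Put $\Delta=4L\sqrt{\ln(3LW^{n+1})/W}$.

**Lemma A.1.** *For $F\in\mathbf H_{W,L}(n)$ and an integer $V\in[W/2,W]$, there is $F'\in\mathbf H_{V,L}(n)$ with zero output bias such that $|F'/V^L-F/W^L|\le(n+2)\Delta$ on $[0,1]^n$.*

*Proof.* Draw $V$ neurons from each hidden layer, uniformly, independently and with replacement. Keep the weights between them, their input and output weights, and the first-layer biases. Set all other biases to zero.

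Take a grid of $V^n$ points with $\ell_\infty$ covering radius $1/(2V)$, and put $\xi=(n+2)\sqrt{2\ln(3LV^{n+1})/V}$. Fix a grid point $x$ and a drawn neuron $u$ of layer $l+1$, taking the output when $l=L$. By Hoeffding's inequality, the sampled average of $A^l_{uv}h^l_v(x)$ differs from its full average by more than $\xi$ with probability at most $2/(3LV^{n+1})$.

There are at most $LV^{n+1}$ such events, so some draw avoids them all. By Lipschitz continuity, its deviations on the whole cube are at most $\xi+n/V$. By (1), each layer increases the normalized error by at most $\xi+n/V+W^{-l}\le2\xi$. The total is at most $2L\xi\le(n+2)\Delta$. ∎

**Lemma A.2.** *If $F_0\in\mathbf H_{W_0,L}(n)$ and $k\in\mathbb N_+$, then $k^LF_0\in\mathbf H_{k(W_0+1),L}(n)$, with zero output bias.*

*Proof.* Add a neuron with constant value $1$ to each hidden layer, and use it to replace the next layer's biases by weights. Then repeat every hidden neuron $k$ times. ∎

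### A.2 Proof of Theorem 4.1

We have $\gamma\le1$ by (2). Let $\theta_*=\gamma(8L)^{-L}$. The claim is trivial for $\theta>\theta_*$ if $C\ge(8L)^{L\kappa}$, so assume $\theta_W\le\theta\le\theta_*$. Write
$$m_i=\frac{y_iF(x_i)}T,\qquad P(\theta)=\frac{|\{i:m_i\le\theta\}|}N,\qquad S(\theta)=\frac1N\sum_{m_i>\theta}m_i^{1-a}.$$

**Part One: a competing network.** Let $k=\lceil(2\theta T/c)^{1/L}\rceil$ and $s=k(W_0+1)/W$. Since $\theta T\ge c$,
$$s\le4(\theta/\gamma)^{1/L}\le1/(2L).$$
Put $q=(1-s)^L$, so that $1-q\le Ls\le1/2$.

Take $F'$ from Lemma A.1 with $V=(1-s)W$, and let $F_0$ express the data. Placing the two networks side by side gives $F'+k^LF_0\in\mathbf H_{W,L}(n)$. Its normalized margins are at least
$$q(m_i-\Delta)+2\theta\ge qm_i+\theta=:m_i'.$$
Optimality and monotonicity give $\sum_i\phi(Tm_i)\le\sum_i\phi(Tm_i')$. By convexity,
$$\sum_i g(Tm_i')(m_i'-m_i)\le0.\tag{4}$$

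**Part Two: the terms of (4).** Note that $m_i'-m_i=\theta-(1-q)m_i$ and $2\theta T\ge1$.

- If $m_i\le\theta$, then $m_i'\le2\theta$, and the term is at least $g(2\theta T)\theta/2$.
- If $\theta<m_i\le2\theta$, the term is nonnegative.
- If $m_i>2\theta$, then $m_i'\ge\max\{2\theta,m_i/2\}$. By (3), the term is at least $-K(4\theta/m_i)^aLsm_i\,g(2\theta T)$.

With $C_1=8\cdot4^aKL$, it follows that
$$P(\theta)\le C_1(\theta/\gamma)^{1/L}\theta^{a-1}S(\theta).\tag{5}$$

**Part Three: bounding $S$.** If $a\le1$, then $S\le1$ and $\kappa\le1/L$, so (5) proves the theorem.

If $a>1$, then (5) gives, for every $\theta\in[\theta_W,\theta_*]$,
$$S(\theta/2)\le S(\theta)+(\theta/2)^{1-a}P(\theta)\le\big(1+2^aC_1(\theta/\gamma)^{1/L}\big)S(\theta).$$
Apply this at $2\theta,\dots,2^j\theta$, where $2^j\theta\in(\theta_*/2,\theta_*]$. The product of the factors is at most $\exp(2^aC_1/(1-2^{-1/L}))$, and $S(2^j\theta)\le(\theta_*/2)^{1-a}$. Hence $S(\theta)=O_{a,K,L}(\gamma^{1-a})$. Substituting in (5) gives $P(\theta)=O_{a,K,L}((\theta/\gamma)^\kappa)$. ∎

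### A.3 Proof of Corollary 4.2

We use the margin bound of Mohri et al. (2018, Theorem 5.8). For a real-valued class with Rademacher complexity $\mathfrak R_N$ and a fixed $\theta>0$, with probability at least $1-\delta$ every member $f$ satisfies
$$\mathbb P(yf(x)\le0)\le\frac{|\{i:y_if(x_i)\le\theta\}|}N+\frac{2\mathfrak R_N}\theta+\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

Let $R_l$ be the complexity of the symmetric class of normalized preactivations in layer $l$. Summing over input coordinates gives $R_1\le(n+1)/\sqrt N$. Equation (1) and the contraction inequality give $R_{l+1}\le2R_l+1/\sqrt N$. Thus $R_{L+1}\le2^L(n+2)/\sqrt N$, and the class of functions $F/T$ has complexity at most $2^L/\sqrt N$. Now apply Theorem 4.1. ∎

## Appendix B. Proof of Theorem 5.2

### B.1 Preparatory results

Put $M=n-1=\|x^-\|_1+1$, so that $T/4\le MW^L\le T$.

**Lemma B.1.** *Let $s\ge2/W$, and suppose $F\in\mathbf H_{W,L}(n)$ satisfies $-F(x^-)\ge(1-s)MW^L$. Then:*

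1. *At most $4nsW$ first-layer neurons have bias below $1/2$.*
2. *On the arc, $F/W^L\le33Ls-\mu_1$.*
3. *On the arc, $F\le6(32sW)^L$.*

*Proof.* Set $\mu_{L+1}=-F/W^L$. In this proof, reverse the signs of $A^L,b^L$, so that they compute $\mu_{L+1}$. By (2),
$$h^l_v(x^-)\le(1+s)M\quad(l\le L),\qquad\mu_l(x^-)\ge(1-2s)M\quad(l\le L+1).$$
Every first-layer activation at $x^-$ is at most $M$, and is at most $M-1/2$ if the bias is below $1/2$. The lower bound on $\mu_1(x^-)$ now proves claim 1.

For $1\le l\le L$, let $s_l$ be the average of the numbers $1-A^l_{uv}\in[0,2]$. Replacing each weight $A$ in (1) by $(1+A)/2\ge\max\{A,0\}$ gives
$$(1-2s)M\le\mu_{l+1}(x^-)\le(1-s_l/2)(1+s)M+sM.$$
Hence $s_l\le r:=8s$. Using $\sigma(t)\ge t$, we obtain at every input
$$\mu_{l+1}\ge\mu_l-r\max_vh^l_v-W^{-l}.\tag{6}$$
On the arc, $h^l_v\le4$. Summing (6) proves claim 2.

For claim 3, fix a point of the arc. Since $F\le4W^L$ there, we may assume $r\le1/4$ and $F>0$. Put $\mu_0=2$. Then $\max_vh^l_v\le\mu_{l-1}+W^{1-l}$ for $1\le l\le L$. As $1/W\le r$, (6) yields
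$$\mu_{l+1}\ge\mu_l-r\mu_{l-1}-2r^l.\tag{7}$$
We show by downward induction that
$$\mu_l\le2r\mu_{l-1}+8r^l\qquad(1\le l\le L+1).\tag{8}$$
This holds at $L+1$ because $\mu_{L+1}<0$. If it holds at $l+1$, then (7) gives
$$(1-2r)\mu_l\le r\mu_{l-1}+2r^l+8r^{l+1}\le r\mu_{l-1}+4r^l,$$
which proves it at $l$.

Dividing (8) by $(2r)^l$ and summing gives $\mu_l\le10(2r)^l$. Finally, (7) gives
$$F/W^L\le r\mu_{L-1}+2r^L\le6(2r)^L,$$
which implies claim 3. ∎

**Lemma B.2.** *Suppose $g>0$. Let $\mathcal D_{tr}$ consist of $N_-$ copies of $(x^-,-1)$ and $N_+$ positive samples on the arc, with $N=N_-+N_+$. Let $k\in\mathbb N_+$ satisfy $s:=2Lk/W\le1$. Assume that, for some $B\ge1$,*
$$g(t)\le B(T/t)^{1-1/L}g(T)\quad(k^L\le t\le T),\qquad1536BLN_+<n^{1/L}N_-.\tag{9}$$
*Then every minimizer satisfies $-F(x^-)\ge(1-s)MW^L$, and $F\ge-17BNsT$ at every positive sample.*

*Proof.* Compare $F$ with
$$G(z)=k^L\sigma(z_1+z_2)-(W-k)^L\sigma\Big(1-z_1-z_2+\sum_{j\ge3}z_j\Big).$$
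Two blocks of widths $k$ and $W-k$, with all weights between hidden layers of a block equal to $1$, realize $G$ in $\mathbf H_{W,L}(n)$. We have $G\ge k^L$ on the arc and $-G(x^-)\ge(1-s/2)MW^L$.

Define $s'$ by $-F(x^-)=(1-s')MW^L$. Put $\bar s=\max\{s,s'\}$ and $\bar t=\min\{T,6(32\bar sW)^L\}$. By Lemma B.1, the loss saved by $F$ relative to $G$ at a positive sample is at most
$$\int_{k^L}^{\bar t}g\le BL(\bar t/T)^{1/L}Tg(T)\le192BLn^{-1/L}\bar s\,Tg(T).$$
By (9), these bounds sum to less than $N_-\bar sTg(T)/8$.

If $s'>s$, the margin of $F$ at $x^-$ is below that of $G$ by at least $s'T/8$. All margins are at most $T$, so the negative samples cost at least $N_-s'Tg(T)/8$ more. This contradicts optimality. Hence $\bar s=s$, proving the first claim.

By (2), the margin of $F$ at $x^-$ exceeds that of $G$ by at most $2sT$. Also $-G(x^-)\ge T/8\ge k^L$. Each negative sample therefore saves at most $2sTg(T/8)\le16BsTg(T)$, and all savings together are at most $17BNsTg(T)$. A positive sample with $F(x)<0$ costs at least $|F(x)|g(T)$ more than under $G$. Optimality gives the second claim. ∎

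**Lemma B.3.** *Suppose $g>0$ and $\alpha(\phi)\le1-1/L$. For every $\rho\in(0,1)$, infinitely many $W$ satisfy*
$$g(t)\le4(T/t)^{1-1/L}g(T)\qquad(\rho T\le t\le T).$$

*Proof.* Let $\Psi(t)=t^{1-1/L}g(t)$. We claim that for every $\rho\in(0,1)$, there are arbitrarily large $\tau$ with $\Psi\le2\Psi(\tau)$ on $[\rho\tau,\tau]$.

Otherwise, there is $\tau_0\ge1$ such that each $\tau\ge\tau_0$ has a successor in $[\rho\tau,\tau]$ at which $\Psi$ more than doubles. Given $\tau_0\le u\le t$, follow successors from $t_0=t$. Since $\Psi$ is positive and bounded on $[u,t]$, there is a last $t_j\ge u$. Then $\rho t_j<u$ and $\rho^{j+1}t<u$. With $\beta=\ln2/\ln(1/\rho)$, monotonicity of $g$ gives
$$\Psi(u)\ge\rho\Psi(t_j)\ge\rho2^j\Psi(t)\ge\tfrac\rho2(t/u)^\beta\Psi(t).$$
This is (3) with $a=1-1/L+\beta$ for $u\ge\tau_0$. Multiplying the constant by $\tau_0^a$ extends it to $u\ge1$, contradicting the assumption on $\alpha(\phi)$.

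Apply the claim with $\rho/2$, and choose the largest $W$ with $T\le\tau$. For large $\tau$ we have $\tau\le2T$. Thus $[\rho T,T]\subset[\rho\tau/2,\tau]$ and $\Psi(\tau)\le2\Psi(T)$, proving the lemma. ∎

**Lemma B.4.** *There is $Q=Q(N,L)$ such that, on any $N$ given inputs, every network in $\mathbf H_{W,L}(n)$ agrees with one in the same class whose matrix $A^1$ has at most $Q$ distinct columns.*

*Proof.* Work downward from $l=L$. Suppose $A^l$ has at most $R$ distinct rows, where initially $R=1$. Replace each row $w$ by a vertex of the nonempty polytope
$$\{w'\in[-1,1]^W:\ w'\cdot X^l(x_i)=w\cdot X^l(x_i)\text{ for all }i\},$$
using the same vertex for equal rows. This preserves the outputs on the given inputs. A vertex has at most $N$ entries outside $\{-1,1\}$, so $A^l$ now has at most $2^R+RN$ distinct columns.

If $l>1$, group the neurons of layer $l$ by their outgoing column and by the set of given inputs on which their preactivation is positive. Within each group, replace the incoming rows and biases by their averages. At each given input, the group's preactivations are all positive or all nonpositive, so its total activation is unchanged. The outputs are again preserved, and $A^{l-1}$ has at most $2^N(2^R+RN)$ distinct rows. Continue to $l=1$. ∎

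### B.2 Proof of Theorem 5.2

**Part One: the sample.** Let $t_1<\dots<t_J$ be the arc parameters of the $J=N_+$ positive samples, which are almost surely distinct. Put $t_0=1/2$ and $t_{J+1}=1$.

For $N\ge N_0(n,L)$, the law of large numbers gives $6144LN_+<n^{1/L}N_-$ with probability at least $0.995$. Choose a deterministic $d>0$ such that all gaps $t_{j+1}-t_j$ are at least $d$ with probability at least $0.995$. Assume both events hold.

Put $\zeta=\epsilon/(4(N+1))$. Let $E$ consist of the points $x(t)$ with $|t-t_j|\ge\zeta$ for all $0\le j\le J+1$. It contains at least a fraction $1-\epsilon$ of the positive class. It suffices to find a minimizer that is negative on $E$.

For $1/2\le u\le v\le1$, define
$$\psi_{u,v}(z)=\sigma\Big(1-\frac{z_1+2uvz_2}{u+v}\Big).$$
Its parameters lie in $[-1,1]$, its values lie in $[0,1]$, and
$$\psi_{u,v}(x(t))=\frac{\sigma((t-u)(v-t))}{t(u+v)}.$$
This gives two facts.

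- For $1\le j\le J$ and $0\le e\le d$, the neuron $\psi_{t_j-e,t_j+e}$ equals $e^2/(2t_j^2)$ at $x(t_j)$ and vanishes at the other positive samples.
- The neurons $\psi_{t_j,t_{j+1}}$, $0\le j\le J$, vanish at all positive samples. Their sum is at least $\zeta^2/2$ on $E$.

**Part Two: losses attaining their minimum.** Suppose $\phi$ is minimized at $t_*>0$. Set
$$F=\sum_{j=1}^J\frac{2t_j^2t_*}{d^2}\psi_{t_j-d,t_j+d}-\frac{5Nt_*}{d^2\zeta^2}\sum_{j=0}^J\psi_{t_j,t_{j+1}}+c_0\sigma(1-z_1-z_2),$$
choosing $c_0$ so that $F(x^-)=-t_*$. The last neuron vanishes on the arc. Every training margin equals $t_*$, and $F<0$ on $E$.

The coefficients are bounded in terms of $N,d,\zeta,t_*$. Repeating neurons therefore puts $F$ in $\mathbf H_{W,1}(n)\subset\mathbf H_{W,L}(n)$ for all $W$ beyond a deterministic threshold. This proves the theorem in this case.

**Part Three: the structure of a minimizer when $g>0$.** Take $Q$ from Lemma B.4, and put
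$$\lambda=\frac1{4Q(2N+1)},\qquad C_2=33L+68N(n+2).$$
Choose $s_0>0$ such that
$$s_0\le\frac1{8n},\qquad C_2s_0\le\frac{\lambda d^2}4,\qquad33Ls_0<\frac{\lambda\zeta^2}4.$$
Let $\eta=s_0/(4L)$. Take any $W\ge\max\{1/\eta,1/\lambda\}$ supplied by Lemma B.3 with $\rho=\eta^L/(n+2)$. These widths do not depend on the sample. For the tail $-t^\beta$ with $\beta\ge1/L$, the inequality of that lemma holds at every sufficiently large width.

With $k=\lceil\eta W\rceil$, Lemma B.2 applies with $B=4$ and $s\le s_0$. By Lemma B.4, choose a minimizer $F$ whose matrix $A^1$ has at most $Q$ distinct columns. Lemma B.2 and claim 2 of Lemma B.1 give
$$\mu_1(x(t_j))\le C_2s\le\lambda d^2/4\qquad(1\le j\le J).\tag{10}$$
By claim 1 of Lemma B.1, at least $W/2$ first-layer neurons have bias at least $1/2$. Among them is a set $U$ of at least $W/(2Q)$ neurons with the same outgoing column.

**Part Four: an inaccurate minimizer.** Partition $U$ into sets $U_1,\dots,U_J,U_0',\dots,U_J'$, each of size at least $\lambda W$. We change only the first two input weights of these neurons, which leaves their values at $x^-$ unchanged. A neuron with bias $b\in[1/2,1]$ can in this way be made equal to any $b\psi_{u,v}$ on the arc.

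Use $b\psi_{t_j-e_j,t_j+e_j}$ for the neurons of $U_j$. As $e_j$ runs from $0$ to $d$, their total activation at $x(t_j)$ runs continuously from $0$ to at least $\lambda Wd^2/4$. By (10), we can choose $e_j$ so that it equals the original total activation of $U$ there. Use $b\psi_{t_j,t_{j+1}}$ for the neurons of $U_j'$.

The total activation of $U$ is now unchanged at every training input. Since these neurons share their outgoing column, the resulting network $\widetilde F$ has the same training outputs as $F$. It is therefore a minimizer and satisfies the hypothesis of Lemma B.1.

On $E$, its mean first-layer activation is at least $\lambda\zeta^2/4$. Claim 2 of that lemma gives
$$\widetilde F/W^L\le33Ls_0-\lambda\zeta^2/4<0\qquad\text{on }E.$$
This completes the proof. ∎

## Appendix C. Proof of Proposition 5.4

There is $K'\ge1$ such that $g(t)\le K'(T/t)^ag(T)$ whenever $1\le t\le T$. Define $\eta$ by
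$$\eta^{L\kappa}=4000\cdot4^\kappa K'L\pi.$$
We may assume $\pi\le1/2$ and $\eta\le1/(4L)$, since otherwise $F\le T$ proves the claim after enlarging $C'$.

For $W\ge1/\eta$, take $k=\lceil\eta W\rceil$. Then $s=2Lk/W\le4L\eta\le1$ and $T/k^L\le4\eta^{-L}$. The first condition in (9) holds with $B=K'(4\eta^{-L})^\kappa$. The second holds because
$$1536BLN_+=\tfrac{1536}{4000}N<N_-.$$
By Lemmas B.2 and B.1, every minimizer satisfies
$$F\le6(128L\eta W)^L\le C'\pi^{1/\kappa}T$$
on the arc. ∎
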